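\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{An Accelerated Approach for Polyak--\L{}ojasiewicz Uniformly Concave\\ Structured Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak--\L{}ojasiewicz (PL) condition is the usual non-convex substitute for strong convexity. In minimization it preserves linear convergence, but acceleration is provably impossible under it. We show that acceleration is possible in saddle point problems. We consider composite problems with a general smooth coupling that are PL in the primal variable and uniformly concave, or merely concave, in the dual variable. Our method reaches duality gap $\eps$ after $\tO(\sqrt{\kappa_x\kappa_y}+\kappa_x^2)$ gradient evaluations, where $\kappa_x$ is the PL condition number and $\kappa_y$ is the dual condition number at accuracy $\eps$. Earlier bounds are at least of order $\kappa_x\sqrt{\kappa_y}$. The first term cannot be improved even for strongly convex problems with bilinear coupling. Hence, when the degree of uniform concavity exceeds two and $\eps$ is small enough, PL problems and strongly convex problems have the same deterministic complexity up to logarithmic factors. We also prove that if only the max-function is PL, then order $\kappa_x\sqrt{\kappa_y}$ evaluations are necessary. The main tool is an averaging inequality that bounds the dual function from below through a local convex--concave model.
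\end{abstract}

\noindent\textbf{Keywords:} saddle point problem, Polyak--\L{}ojasiewicz condition, uniformly convex function, accelerated method, inexact oracle, lower complexity bound.

\section{Introduction}

Robust optimization \cite{BEN}, distributionally robust learning \cite{ND} and Lagrangian methods for constrained problems all lead to saddle point problems that are concave in the dual variable. When the primal variable parametrizes a nonlinear model, convexity in it is lost. Global guarantees may still be available through the Polyak--\L{}ojasiewicz (PL) condition \cite{Polyak,KNS}, which is used, for example, to analyze over-parametrized models \cite{LZB}. It is therefore natural to ask how much it costs to replace strong convexity by the PL condition.

The convex case is well understood. Smooth strongly-convex strongly-concave problems with condition numbers $\kappa_x,\kappa_y$ can be solved with $\tO(\sqrt{\kappa_x\kappa_y})$ gradient evaluations \cite{LJJ,KG}.\footnote{The symbols $\Oh(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The symbol $\tO(\cdot)$ also hides powers of logarithms of the condition numbers and of the relative accuracy.} The merely concave case is treated in \cite{TJNO,LJJ}, matching lower bounds are given in \cite{OX,ZHZ}, and the dependence on separate smoothness constants is determined in \cite{Pod}.

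Under the PL condition the known results are weaker. For minimization, gradient descent is optimal: $\Omega(\kappa_x\log(1/\eps))$ evaluations are necessary \cite{YFL}. For problems that are PL in both variables, alternating gradient descent-ascent needs $\tO(\kappa_x\kappa_y^2)$ evaluations \cite{YKH}. This was reduced to $\tO(\kappa_x\kappa_y)$ in \cite{CYL} by making $\tO(\kappa_x)$ proximal steps in the primal variable. Under strong concavity each such step can be computed by the method of \cite{LJJ}, which gives $\tO(\kappa_x\sqrt{\kappa_y})$. We know of no published bound that is sublinear in $\kappa_x$. Products of this kind are unavoidable for non-convex strongly-concave problems \cite{LTZJ,ZYGKH} and for non-convex PL problems \cite{PL}, so one might expect $\kappa_x\sqrt{\kappa_y}$ to be optimal.

Alkousa, Gasnikov, Dvurechensky, Sadiev and Razouk \cite{Alk} studied composite non-convex uniformly concave problems, and named the PL condition in the primal variable as a direction for future work. We treat that setting for couplings with Lipschitz gradient, and show that the product bound is not optimal. Let $L$ be the smoothness constant, $\mu$ the PL constant, and let $q$ and $\sigma_q$ be the degree and the constant of uniform concavity. In the Euclidean case we reach duality gap $\eps$ after
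\begin{equation}\label{eq:intro}
\tO\left(\sqrt{\kappa_x\kappa_y}+\kappa_x^2\right)
=\tO\left(\frac{L}{\sqrt{\mu}\;\sigma_q^{1/q}\;\eps^{\frac{q-2}{2q}}}+\frac{L^2}{\mu^2}\right)
\end{equation}
gradient evaluations (Theorem~\ref{th:main}). The primal minimizers need not be unique, the coupling may be nonlinear in both variables, and the dual norm may be non-Euclidean. Merely concave problems on bounded sets are included as the case $q=\infty$.

The first term of \eqref{eq:intro} is necessary already for strongly convex bilinear problems (Theorem~\ref{th:lower}). So \eqref{eq:intro} is optimal up to logarithms whenever $\kappa_y\geqslant\kappa_x^3$, and for $q>2$ this holds for all small $\eps$. The improvement cannot be obtained by an analysis that uses only the PL property of the max-function. Under that weaker assumption $\Omega(\kappa_x\sqrt{\kappa_y})$ evaluations are required (Theorem~\ref{th:sep}).

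Our method uses no momentum in the primal variable. It keeps a running average of dual points and a primal best response to this average. In each round it makes a few accelerated steps on a concave model built around the best response, and adds the result to the average with a weight of about $1/\kappa_x$. The model overestimates the dual function. Nevertheless, with this weight, the dual function at the new average is at least the corresponding average of its old value and the model value. This inequality (Lemma~\ref{lem:avg}) is the new ingredient. The subroutines are standard. Carrying the prox-center from one short accelerated run to the next is borrowed from gradient sliding \cite{Lan}, and responding to an average is the follow-the-leader rule of game dynamics \cite{WAL}.

Section~2 states the problem and proves the averaging inequality. Section~3 describes the algorithms and estimates the complexity of their combination. Section~4 contains the lower bounds.

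\section{Preliminaries and Problem Statement}

\subsection*{Problem Formulation and Assumptions}

We consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\X}\max_{y\in\Y}\{S(x,y):=F(x,y)+r(x)-h(y)\}.
\end{equation}
The sets $\X\subseteq\R^{n_x}$ and $\Y\subseteq\R^{n_y}$ are nonempty, closed and convex. The functions $r$ and $h$ are convex and lower semicontinuous, with domains $\X$ and $\Y$. The norm on $\R^{n_x}$ is Euclidean. The norm on $\R^{n_y}$ is arbitrary, with dual norm $\|\cdot\|_*$.

We fix a differentiable, $1$-strongly convex prox-function $\omega$ on $\R^{n_y}$ such that
\[
0\leqslant\omega(y)\leqslant\frac{C_\omega}{2}\|y\|^2 .
\]
One can take $C_\omega=1$ for the Euclidean norm and $C_\omega=\Oh(\log (2n_y))$ for the $\ell_1$-norm. The composite terms are assumed to be simple: for all $\xi$, $y_0$ and $\beta>0$, we can minimize $\langle\xi,x\rangle+r(x)+\beta\|x\|^2$ and $\langle\xi,y\rangle+h(y)+\beta\omega(y-y_0)$. We call these minimizations prox operations.

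\begin{fed}\label{def:PL}
Let $f=f_0+r$ with $f_0$ continuously differentiable, and put $|\partial f|(x)=\dist(0,\nabla f_0(x)+\partial r(x))$. The function $f$ is \emph{$\mu$-PL} if $f^*=\inf f$ is finite and
\[
|\partial f|(x)^2\geqslant 2\mu\,(f(x)-f^*)\qquad\forall x\in\X .
\]
\end{fed}

Every $\mu$-strongly convex function of this form is $\mu$-PL. We use the notation
\[
\Phi(x,y)=F(x,y)+r(x),\qquad \varphi(y)=\inf_x\Phi(x,y),\qquad
G(x,y)=\dist\big(0,\nabla_xF(x,y)+\partial r(x)\big).
\]

\begin{ass}\label{a:smooth}
The function $F$ is continuously differentiable and concave in $y$, and on $\X\times\Y$
\begin{align*}
\|\nabla_xF(x,y)-\nabla_xF(x',y')\|&\leqslant L(\|x-x'\|+\|y-y'\|),\\
\|\nabla_yF(x,y)-\nabla_yF(x',y')\|_*&\leqslant L(\|x-x'\|+\|y-y'\|).
\end{align*}
\end{ass}

\begin{ass}\label{a:PL}
For every $y\in\Y$ the function $\Phi(\cdot,y)$ is $\mu$-PL, where $0<\mu\leqslant L$.
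\end{ass}

\begin{ass}\label{a:UC}
Either $h$ is uniformly convex of degree $q\in[2,\infty)$ with constant $\sigma_q>0$, that is,
\[
h(y')\geqslant h(y)+\langle\xi,y'-y\rangle+\frac{\sigma_q}{q}\|y'-y\|^q\qquad\forall y,y'\in\Y,\ \xi\in\partial h(y),
\]
or $\Y$ has diameter at most $D$. We refer to the second case as $q=\infty$.
\end{ass}

Assumption~\ref{a:PL} is the composite form of the primal assumption of \cite{YKH,CYL}. For example, let $\X=\R^{n_x}$, $r=0$ and $F(x,y)=W(c(x),y)$, where $W(\cdot,y)$ is $m$-strongly convex and the Jacobian of $c$ satisfies $c'(x)c'(x)^\top\succeq s^2I$. By the chain rule the assumption holds for every $\mu\leqslant\min\{ms^2,L\}$. The sets of minimizers are then level sets of $c$, which in general are neither points nor convex.

The primal and dual functions of \eqref{eq:prob} are
\[
g(x)=\max_{y}S(x,y),\qquad d(y)=\inf_xS(x,y)=\varphi(y)-h(y).
\]
We always have $d(y)\leqslant g(x)$. A pair $(x,y)$ is an \emph{$\eps$-solution} if $g(x)-d(y)\leqslant\eps$. In that case $g(x)-\inf g\leqslant\eps$. By Assumption~\ref{a:UC}, the maximum defining $g(x)$ is attained at some point $y^*(x)$. If $q<\infty$, the inclusion $\nabla_yF(x,y^*(x))\in\partial h(y^*(x))$ and the concavity of $F(x,\cdot)$ give
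\begin{equation}\label{eq:ucgrowth}
g(x)-S(x,y)\geqslant\frac{\sigma_q}{q}\|y-y^*(x)\|^q\qquad\forall y\in\Y .
\end{equation}
Put $R(t)=(qt/\sigma_q)^{1/q}$ if $q<\infty$, and $R(t)=D$ if $q=\infty$. The ratio $R(t)^2/t$ is non-increasing in $t$. The condition numbers are
\begin{equation}\label{eq:kappa}
\kappa_x=\frac{L}{\mu},\qquad \kappa_y=\frac{C_\omega L\,R(\eps)^2}{\eps}.
\end{equation}
For $q=2$ and the Euclidean norm, $\kappa_y=2L/\sigma_2$. For $q>2$, $\kappa_y\to\infty$ as $\eps\to0$.

\subsection*{Necessary Auxiliary Statements}

The first lemma is known \cite{KNS,DIL}. We include a proof for the composite case.

\begin{lem}\label{lem:QG}
If $f$ is $\mu$-PL, then its set of minimizers $X^*$ is nonempty and closed, and $f(x)-f^*\geqslant\frac{\mu}{2}\dist(x,X^*)^2$ for all $x\in\X$.
\end{lem}

\begin{proof}
Let $s=\sqrt{f-f^*}$ and $0<\theta<\sqrt{\mu/2}$. The function $s(\cdot)+\theta\|\cdot-x\|$ is lower semicontinuous and coercive, so it has a minimizer $u$. For every $u'\in\X$,
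\[
f(u')-f(u)\geqslant2s(u)\,(s(u')-s(u))\geqslant-2\theta s(u)\|u'-u\| .
\]
Thus $u$ minimizes $f+2\theta s(u)\|\cdot-u\|$, and so $|\partial f|(u)\leqslant2\theta s(u)$. The PL inequality gives $|\partial f|(u)\geqslant\sqrt{2\mu}\,s(u)$. Hence $s(u)=0$, that is, $u\in X^*$, and $\theta\|u-x\|\leqslant s(x)$. Now let $\theta\to\sqrt{\mu/2}$. The set $X^*$ is closed by lower semicontinuity.
\end{proof}

By Assumption~\ref{a:smooth}, $G(z,y)\leqslant G(z,\bar y)+L\|y-\bar y\|$. Together with Assumption~\ref{a:PL}, this gives
\begin{equation}\label{eq:shift}
\Phi(z,y)-\varphi(y)\leqslant\frac{G(z,\bar y)^2}{\mu}+\frac{L^2}{\mu}\|y-\bar y\|^2\qquad\forall z\in\X,\ y,\bar y\in\Y .
\end{equation}

We shall solve a sequence of regularized problems. Fix $y_0\in\Y$ and $\lambda>0$, and define
\[
H(y)=h(y)+\lambda\omega(y-y_0),\qquad d_\lambda=\varphi-H,\qquad g_\lambda(x)=\max_y\{\Phi(x,y)-H(y)\}.
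\]
The function $d_\lambda$ is upper semicontinuous and $\lambda$-strongly concave. Let $y_\lambda$ be its maximizer and $d_\lambda^*=d_\lambda(y_\lambda)$. For $z\in\X$ we introduce the \emph{local model}
\begin{equation}\label{eq:model}
\varphi_z(y)=\min_x\{\Phi(x,y)+L\|x-z\|^2\},\qquad m_z=\varphi_z-H .
\end{equation}
The minimization in \eqref{eq:model} is a strongly convex problem with condition number $3$, so the model is cheap to evaluate. Clearly
\begin{equation}\label{eq:sandwich}
d_\lambda(y)\leqslant m_z(y)\leqslant g_\lambda(z)\qquad\forall y\in\Y .
\end{equation}
The next lemma shows that, after averaging, the model also bounds the dual function from below.

\begin{lem}[averaging inequality]\label{lem:avg}
Let $J$ be the least positive integer with $4^J\geqslant L/\lambda$, and let
\begin{equation}\label{eq:tau}
\tau=\frac{1}{1+2(J+1)\kappa_x}.
\end{equation}
Then for all $z\in\X$ and $\bar y,u\in\Y$,
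\[
d_\lambda\big((1-\tau)\bar y+\tau u\big)\geqslant(1-\tau)\,d_\lambda(\bar y)+\tau\,m_z(u)-\frac{G(z,\bar y)^2}{\mu}.
\]
\end{lem}

\begin{proof}
For $t\in[0,1]$ put $y(t)=(1-t)\bar y+tu$ and
\[
\Psi(x,t)=\Phi(x,y(t))-(1-t)\varphi(\bar y)-t\varphi_z(u),\qquad\psi(t)=\min_x\Psi(x,t).
\]
The functions $\Psi(x,\cdot)$ and $\psi$ are concave, and $\psi(0)=0$. By \eqref{eq:model},
\begin{equation}\label{eq:end}
\Psi(x,1)\geqslant-L\|x-z\|^2\qquad\forall x\in\X .
\end{equation}
We need a lower bound on $\psi(\tau)$. To use \eqref{eq:end}, we first find a minimizer of $\Psi(\cdot,\tau)$ whose distance from $z$ is controlled by $\psi$ itself.

Let $t_j=2^{-j}\tau$, $\psi_j=\psi(t_j)$ and $c_j=2\psi_{j+1}-\psi_j$. Concavity and $\psi(0)=0$ imply $c_j\geqslant0$. Set $x_{J+1}=z$. For $j=J,J-1,\dots,0$, let $x_j$ be a minimizer of $\Psi(\cdot,t_j)$ nearest to $x_{j+1}$. By Lemma~\ref{lem:QG},
\[
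\frac{\mu}{2}\|x_J-x_{J+1}\|^2\leqslant e:=\Phi(z,y(t_J))-\varphi(y(t_J)).
\]
Let $1\leqslant j\leqslant J$. Since $t_j=\frac13t_{j-1}+\frac23t_{j+1}$, concavity of $\Psi(x_j,\cdot)$ gives
$\psi_j\geqslant\frac13\Psi(x_j,t_{j-1})+\frac23\psi_{j+1}$. Applying Lemma~\ref{lem:QG} again, we get
\[
\frac{\mu}{2}\|x_{j-1}-x_j\|^2\leqslant\Psi(x_j,t_{j-1})-\psi_{j-1}\leqslant3\psi_j-2\psi_{j+1}-\psi_{j-1}=c_{j-1}-c_j .
\]
These bounds telescope. By the Cauchy--Schwarz inequality, $c_J\geqslant0$ and \eqref{eq:tau},
\begin{equation}\label{eq:distance}
L\|x_0-z\|^2\leqslant L(J+1)\sum_{j=0}^{J}\|x_j-x_{j+1}\|^2\leqslant2(J+1)\kappa_x(c_0+e)=\frac{1-\tau}{\tau}(c_0+e).
\end{equation}

Next, $\tau$ is the convex combination of $t_1$ and $1$ with weights $\frac{2(1-\tau)}{2-\tau}$ and $\frac{\tau}{2-\tau}$. Concavity of $\Psi(x_0,\cdot)$, \eqref{eq:end} and \eqref{eq:distance} yield
\[
(2-\tau)\psi_0\geqslant2(1-\tau)\psi_1+\tau\Psi(x_0,1)\geqslant(1-\tau)(2\psi_1-c_0-e)=(1-\tau)(\psi_0-e).
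\]
Hence $\psi_0\geqslant-(1-\tau)e\geqslant-e$, which means that
\begin{equation}\label{eq:avgphi}
\varphi(y(\tau))\geqslant(1-\tau)\varphi(\bar y)+\tau\varphi_z(u)-e .
\end{equation}

It remains to bound $e$. We have $L^2t_J^2/\mu\leqslant\lambda\kappa_x\tau^2\leqslant\frac{\lambda}{2}\tau(1-\tau)$. So \eqref{eq:shift} and the $\lambda$-strong convexity of $H$ give
\[
e\leqslant\frac{G(z,\bar y)^2}{\mu}+\frac{\lambda}{2}\tau(1-\tau)\|u-\bar y\|^2
\leqslant\frac{G(z,\bar y)^2}{\mu}+(1-\tau)H(\bar y)+\tau H(u)-H(y(\tau)).
\]
Substituting this into \eqref{eq:avgphi} proves the lemma.
\end{proof}

Without convexity we cannot obtain a primal solution by averaging primal iterates. The next lemma shows that a best response to an accurate dual point is enough.

\begin{lem}\label{lem:recover}
Let $B=1+2L^2/(\mu\lambda)$. For all $z\in\X$ and $\bar y\in\Y$,
\[
g_\lambda(z)-d_\lambda(\bar y)\leqslant B\left(d_\lambda^*-d_\lambda(\bar y)+\frac{G(z,\bar y)^2}{\mu}\right).
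\]
\end{lem}

\begin{proof}
Let $u$ maximize $\Phi(z,\cdot)-H$. Put $t=1/B$ and $y=(1-t)\bar y+tu$. By strong concavity,
\[
\Phi(z,y)-H(y)\geqslant(1-t)d_\lambda(\bar y)+tg_\lambda(z)+\frac{\lambda}{2}t(1-t)\|u-\bar y\|^2 .
\]
The last term equals $\frac{L^2}{\mu}\|y-\bar y\|^2$. Therefore \eqref{eq:shift} gives
\[
d_\lambda^*\geqslant d_\lambda(y)\geqslant(1-t)d_\lambda(\bar y)+tg_\lambda(z)-\frac{G(z,\bar y)^2}{\mu}.
\]
Subtract $d_\lambda(\bar y)$ and divide by $t$.
\end{proof}

\section{Used Algorithms and the Proposed Approach}

We need two subroutines. The first minimizes over $x$ for a fixed $y$. The second makes accelerated steps in $y$ on the local model. Both are classical, and we prove the exact forms of their guarantees that we use.

\subsection*{Algorithm for the minimization problems}

Let $f=f_0+r$, where $\nabla f_0$ is $L'$-Lipschitz on $\X$. The \emph{proximal gradient method with tolerance $\gamma$} repeats the step
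\[
x^+=\arg\min_u\Big\{\langle\nabla f_0(x),u\rangle+r(u)+\frac{L'}{2}\|u-x\|^2\Big\}
\]
and returns $x^+$ as soon as $2L'\|x^+-x\|\leqslant\gamma$.

\begin{lem}\label{lem:PG}
Let $f$ be $\mu'$-PL with $\mu'\leqslant L'$. Started at $x\in\X$, the method returns a point at which $|\partial f|\leqslant\gamma$ after
$\Oh\big(\frac{L'}{\mu'}\log\big(2+\frac{L'(f(x)-f^*)}{\gamma^2}\big)\big)$ steps.
\end{lem}

\begin{proof}
The optimality condition for $x^+$ gives $|\partial f|(x^+)\leqslant2L'\|x^+-x\|$. Smoothness of $f_0$ and strong convexity of the auxiliary problem give $f(x^+)\leqslant f(x)-\frac{L'}{2}\|x^+-x\|^2$. Thus
\[
2\mu'(f(x^+)-f^*)\leqslant(2L'\|x^+-x\|)^2\leqslant8L'(f(x)-f(x^+)).
\]
So each step divides $f-f^*$ by at least $1+\mu'/(4L')$, and the stopping test is passed once $8L'(f(x)-f^*)\leqslant\gamma^2$.
\end{proof}

Applied to \eqref{eq:model}, this method gives an inexact oracle for $\varphi_z$ in the sense of \cite{DGN}.

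\begin{lem}\label{lem:oracle}
Let $z\in\X$, $p\in\Y$ and $\delta>0$. With $\Oh\big(\log\big(2+\frac{\Phi(z,p)-\varphi(p)}{\delta}\big)\big)$ gradient evaluations and prox operations one can compute the slope of an affine function $l$ such that
\begin{equation}\label{eq:oracle}
0\leqslant l(y)-\varphi_z(y)\leqslant\frac{3L}{2}\|y-p\|^2+\delta\qquad\forall y\in\Y .
\end{equation}
\end{lem}

\begin{proof}
The function $P(x,y)=\Phi(x,y)+L\|x-z\|^2$ is $L$-strongly convex in $x$. Apply Lemma~\ref{lem:PG} to $P(\cdot,p)$ with $L'=3L$, $\mu'=L$, $\gamma=\sqrt{L\delta}$ and starting point $z$. The initial error is at most $\Phi(z,p)-\varphi(p)$, which gives the stated cost. Let $\tilde x$ be the output, and put
\[
l(y)=P(\tilde x,p)+\langle\nabla_yF(\tilde x,p),y-p\rangle .
\]
Concavity and smoothness in $y$ give $0\leqslant l(y)-P(\tilde x,y)\leqslant\frac L2\|y-p\|^2$. Since $P(\cdot,y)$ is $L$-PL,
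\[
0\leqslant P(\tilde x,y)-\varphi_z(y)\leqslant\frac{(\gamma+L\|y-p\|)^2}{2L}\leqslant\delta+L\|y-p\|^2 .
\]
Adding the two estimates gives \eqref{eq:oracle}.
\end{proof}

\subsection*{Algorithm for the maximization problems}

Denote the Bregman divergence of $\omega(\cdot-y_0)$ by
\[
V_w(y)=\omega(y-y_0)-\omega(w-y_0)-\langle\nabla\omega(w-y_0),y-w\rangle\geqslant\tfrac12\|y-w\|^2 .
\]
We apply the Method of Similar Triangles \cite{GN} to $m_z$ for a fixed number of steps, and keep both of its final points.

\begin{algorithm}[ht]
\caption{Method of Similar Triangles on the local model}\label{alg:stm}
\begin{algorithmic}[1]
\REQUIRE $z\in\X$, $w\in\Y$, $A>0$, an integer $M\geqslant\sqrt{12LA}$, and $\delta>0$.
\STATE Set $u_0=v_0=w$, $A_i=\frac{i(i+1)}{M(M+1)}A$ and $a_i=A_i-A_{i-1}$.
\FOR{$i=1,\dots,M$}
\STATE $p_i=(A_{i-1}u_{i-1}+a_iv_{i-1})/A_i$.
\STATE Obtain $l_i$ from Lemma~\ref{lem:oracle} with $p=p_i$.
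\STATE $v_i=\arg\max_yQ_i(y)$, where $Q_i(y)=\sum_{j=1}^{i}a_jl_j(y)-A_iH(y)-V_w(y)$.
\STATE $u_i=(A_{i-1}u_{i-1}+a_iv_i)/A_i$.
\ENDFOR
\ENSURE $(u_M,v_M)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:stm}
For $0\leqslant i\leqslant M$ and all $y\in\Y$,
\begin{equation}\label{eq:stm}
(1+\lambda A_i)V_{v_i}(y)\leqslant V_w(y)+A_i\big(m_z(u_i)-m_z(y)+i\delta\big).
\end{equation}
\end{lem}

\begin{proof}
Put $Q_0=-V_w$. The function $-Q_i$ is the sum of a convex function and $(1+\lambda A_i)\omega(\cdot-y_0)$, and $v_i$ minimizes it. Hence
\begin{equation}\label{eq:three}
Q_i(v_i)\geqslant Q_i(y)+(1+\lambda A_i)V_{v_i}(y)\qquad\forall y\in\Y .
\end{equation}
By \eqref{eq:oracle}, $Q_i(y)\geqslant A_im_z(y)-V_w(y)$. It therefore suffices to prove that $Q_i(v_i)\leqslant A_i(m_z(u_i)+i\delta)$.

This is clear for $i=0$. For $i\geqslant1$, note that $v_i-v_{i-1}=\frac{A_i}{a_i}(u_i-p_i)$ and $A_i/a_i^2\geqslant M^2/(4A)\geqslant3L$. Use \eqref{eq:three} for $i-1$, then the induction hypothesis with $m_z\leqslant l_i-H$, then concavity of $l_i-H$, and finally \eqref{eq:oracle}:
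\begin{align*}
Q_i(v_i)&\leqslant Q_{i-1}(v_{i-1})-\tfrac12\|v_i-v_{i-1}\|^2+a_i(l_i-H)(v_i)\\
&\leqslant A_{i-1}\big[(l_i-H)(u_{i-1})+(i-1)\delta\big]+a_i(l_i-H)(v_i)-\tfrac{3L}{2}A_i\|u_i-p_i\|^2\\
&\leqslant A_i\big[(l_i-H)(u_i)-\tfrac{3L}{2}\|u_i-p_i\|^2+(i-1)\delta\big]
\leqslant A_i\big(m_z(u_i)+i\delta\big).\qedhere
\end{align*}
\end{proof}

\subsection*{The Proposed Approach}

Algorithm~\ref{alg:half} alternates the two subroutines in order to halve a known bound on the duality gap. The run of Algorithm~\ref{alg:stm} in each round is about $\sqrt{\kappa_x}$ times shorter than a run that would maximize the model. This is where the saving comes from.

\begin{algorithm}[ht]
\caption{Halving the duality gap}\label{alg:half}
\begin{algorithmic}[1]
\REQUIRE $(x_0,y_0)\in\X\times\Y$ and $\Delta>0$ with $g(x_0)-d(y_0)\leqslant\Delta$.
\STATE Set $\lambda=\Delta/(2C_\omega R(2\Delta)^2)$. Take $\tau$ from Lemma~\ref{lem:avg} and $B$ from Lemma~\ref{lem:recover}.
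\STATE Set $A=\frac{\tau}{(1-\tau)\lambda}$, $M=\lceil\sqrt{12LA}\,\rceil$, $K=\lceil\tau^{-1}\ln(8B)\rceil$ and $\delta=\frac{\Delta}{8B(1+M+1/\tau)}$.
\STATE Set $\bar y_0=w_0=y_0$. Compute $z_0$ by the proximal gradient method for $\Phi(\cdot,y_0)$, started at $x_0$, with tolerance $\sqrt{\mu\delta}$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $(u^k,w_{k+1})$ be the output of Algorithm~\ref{alg:stm} with input $(z_k,w_k,A,M,\delta)$.
\STATE $\bar y_{k+1}=(1-\tau)\bar y_k+\tau u^k$.
\STATE Compute $z_{k+1}$ by the proximal gradient method for $\Phi(\cdot,\bar y_{k+1})$, started at $z_k$, with tolerance $\sqrt{\mu\delta}$.
\ENDFOR
\ENSURE $(z_K,\bar y_K)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:half}
The output of Algorithm~\ref{alg:half} satisfies $g(z_K)-d(\bar y_K)\leqslant\Delta/2$. With $\ell=\log(2+\kappa_x+L/\lambda)$, the algorithm makes
\[
\Oh\left(\frac{L}{\sqrt{\mu\lambda}}\,\ell^{5/2}+\kappa_x^2\,\ell^3\right)
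\]
gradient evaluations and prox operations.
\end{lem}

\begin{proof}
\emph{Step 1: contraction.} Define
\[
E_k=d_\lambda^*-d_\lambda(\bar y_k)+\lambda V_{w_k}(y_\lambda).
\]
Since $\omega$ attains its minimum $0$ at the origin, $V_{y_0}(y)=\omega(y-y_0)$. Hence
\[
E_0=d(y_\lambda)-d(y_0)\leqslant g(x_0)-d(y_0)\leqslant\Delta .
\]
Every $z_k$ satisfies $G(z_k,\bar y_k)^2\leqslant\mu\delta$. So Lemma~\ref{lem:avg} gives
\[
d_\lambda^*-d_\lambda(\bar y_{k+1})\leqslant(1-\tau)\big(d_\lambda^*-d_\lambda(\bar y_k)\big)+\tau\big(d_\lambda^*-m_{z_k}(u^k)\big)+\delta .
\]
Take $i=M$ and $y=y_\lambda$ in \eqref{eq:stm} and multiply by $(1-\tau)\lambda$. We have $(1-\tau)\lambda A=\tau$ and, by \eqref{eq:sandwich}, $m_{z_k}(y_\lambda)\geqslant d_\lambda^*$. Therefore
\[
\lambda V_{w_{k+1}}(y_\lambda)\leqslant(1-\tau)\lambda V_{w_k}(y_\lambda)+\tau\big(m_{z_k}(u^k)-d_\lambda^*\big)+\tau M\delta .
\]
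When the two inequalities are added, the model values cancel, and $E_{k+1}\leqslant(1-\tau)E_k+(1+\tau M)\delta$. Consequently
\begin{equation}\label{eq:Ek}
E_k+\delta\leqslant e^{-\tau k}\Delta+(1+M+1/\tau)\delta=e^{-\tau k}\Delta+\frac{\Delta}{8B}.
\end{equation}

\emph{Step 2: the duality gap.} Write $x=z_K$ and $\rho=R(2\Delta)$. By Lemma~\ref{lem:recover} and \eqref{eq:Ek}, $g_\lambda(x)-d_\lambda(\bar y_K)\leqslant\Delta/4$. Also $d_\lambda\leqslant d$, and $\lambda\omega(y-y_0)\leqslant\Delta/4$ when $\|y-y_0\|\leqslant\rho$. Thus
\begin{equation}\label{eq:ball}
S(x,y)\leqslant d(\bar y_K)+\frac{\Delta}{2}\qquad\text{for all }y\in\Y\text{ with }\|y-y_0\|\leqslant\rho .
\end{equation}
It remains to show that $\theta:=\|y^*(x)-y_0\|/\rho\leqslant1$. This is trivial for $q=\infty$. Suppose that $q<\infty$ and $\theta>1$. By \eqref{eq:ucgrowth}, $g(x)-S(x,y_0)\geqslant2\Delta\theta^q$. At the point $y=y_0+(y^*(x)-y_0)/\theta$, concavity then gives
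\[
S(x,y)\geqslant S(x,y_0)+2\Delta\geqslant d(y_0)+2\Delta\geqslant g(x_0)+\Delta\geqslant d(\bar y_K)+\Delta .
\]
This contradicts \eqref{eq:ball}. So \eqref{eq:ball} applies to $y^*(x)$, which proves the first claim.

\emph{Step 3: the cost of one subproblem.} By \eqref{eq:Ek}, $E_k+\delta\leqslant2\Delta$ for all $k$. Hence $\frac\lambda2\|\bar y_k-y_\lambda\|^2\leqslant2\Delta$ and $\lambda V_{w_k}(y_\lambda)\leqslant2\Delta$. By \eqref{eq:sandwich} and Lemma~\ref{lem:recover}, $m_{z_k}\leqslant d_\lambda^*+2B\Delta$ on $\Y$. So \eqref{eq:stm} shows that all points $v_i$ of round $k$ satisfy
\[
\lambda V_{v_i}(y_\lambda)\leqslant\frac{2\Delta+\lambda A_i(2B\Delta+M\delta)}{1+\lambda A_i}\leqslant3B\Delta .
\]
The points $p_i$ are convex combinations of the points $v_j$. Thus all $p_i$ and all $\bar y_k$ lie in the ball $\|y-y_\lambda\|^2\leqslant6B\Delta/\lambda$. For every $y\in\Y$ in this ball, \eqref{eq:shift} gives
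\[
\Phi(z_k,y)-\varphi(y)\leqslant\delta+\frac{24BL^2\Delta}{\mu\lambda}\leqslant13B^2\Delta .
\]
Also $\Phi(x_0,y_0)-\varphi(y_0)=S(x_0,y_0)-d(y_0)\leqslant\Delta$. The numbers $B$ and $\Delta/\delta$ are bounded by a fixed polynomial in $\kappa_x$ and $L/\lambda$. By Lemmas~\ref{lem:PG} and~\ref{lem:oracle}, each $z_k$ therefore costs $\Oh(\kappa_x\ell)$, and each step of Algorithm~\ref{alg:stm} costs $\Oh(\ell)$.

\emph{Step 4: the total cost.} We have $1/\tau=\Oh(\kappa_x\ell)$, $K=\Oh(\ell/\tau)$ and $M=\Oh(1+\sqrt{\tau L/\lambda})$. So the points $z_k$ cost $\Oh(\kappa_x^2\ell^3)$ in total. The runs of Algorithm~\ref{alg:stm} cost
\[
\Oh(KM\ell)=\Oh\left(\frac{\ell^2}{\tau}+\ell^2\sqrt{\frac{L}{\lambda\tau}}\right)=\Oh\left(\kappa_x\ell^3+\frac{L}{\sqrt{\mu\lambda}}\,\ell^{5/2}\right).\qedhere
\]
\end{proof}

\noindent\textbf{Approach 1.} Start from a pair whose duality gap is at most $\Delta_0$, where $\Delta_0>\eps$. For $j=0,1,\dots,\lceil\log_2(\Delta_0/\eps)\rceil-1$, apply Algorithm~\ref{alg:half} to the current pair with $\Delta=2^{-j}\Delta_0$.

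\begin{teo}\label{th:main}
Under Assumptions~\ref{a:smooth}--\ref{a:UC}, Approach~1 returns an $\eps$-solution of problem \eqref{eq:prob} after
\[
\Oh\left(\left(\sqrt{\kappa_x\kappa_y}+\kappa_x^2\right)\log^3(2+\kappa_x+\kappa_y)\left\lceil\log_2\frac{\Delta_0}{\eps}\right\rceil\right)
\]
evaluations of $\nabla F$ and prox operations, where $\kappa_x,\kappa_y$ are given by \eqref{eq:kappa}. For the Euclidean dual norm this bound is
\begin{gather*}
\tO\left(\frac{L}{\sqrt{\mu}\;\sigma_q^{1/q}\;\eps^{\frac{q-2}{2q}}}+\frac{L^2}{\mu^2}\right)\quad\text{if }2\leqslant q<\infty,\\
\tO\left(\frac{LD}{\sqrt{\mu\eps}}+\frac{L^2}{\mu^2}\right)\quad\text{if }q=\infty .
\end{gather*}
\end{teo}

\begin{proof}
By Lemma~\ref{lem:half} and induction, every call has a valid input and the final gap is at most $\eps$. Every call has $\Delta>\eps$. Since $R(t)^2/t$ is non-increasing,
\[
\frac{L}{\lambda}=\frac{4C_\omega L\,R(2\Delta)^2}{2\Delta}\leqslant4\kappa_y .
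\]
Summing the costs from Lemma~\ref{lem:half} gives the first bound. The other two follow from \eqref{eq:kappa} and $q^{1/q}\leqslant2$.
\end{proof}

\begin{rem}
The two terms correspond to the two kinds of subproblems. Approach~1 solves only $\tO(\kappa_x)$ non-convex minimization problems, however ill-conditioned the dual problem is. They account for the term $\kappa_x^2$. All other work is done on the convex--concave functions $\Phi(x,y)+L\|x-z\|^2-H(y)$.
\end{rem}

\section{Lower Complexity Bounds}

In this section both norms are Euclidean, $C_\omega=1$, $\X=\R^{n_x}$ and $r=0$. A deterministic method knows $h$ and $\Y$. It may query $(F,\nabla F)$ at arbitrary points, and it must work in all dimensions.

A function $F(x,y)$ is a \emph{zero-chain} for a given ordering of the coordinates of $(x,y)$ if, for each $i\geqslant0$, its gradient is supported on the first $i+1$ coordinates at every point supported on the first $i$. We use the resisting-oracle lemma of \cite[Lemma~7]{CDHS}, in the two-block form of \cite[Lemma~2.2]{PL}. For zero-chains it reads as follows.

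\begin{quote}
Let $F$ be a zero-chain. For every deterministic method that makes $n$ queries there are matrices $U_1,U_2$ with orthonormal columns, of sizes that do not depend on the method, with the following property. On the function $F(U_1^\top x,U_2^\top y)$ the method outputs a point $\hat x$ for which all coordinates of $U_1^\top\hat x$ beyond position $n$ of the ordering are zero.
\end{quote}

Below, $h$ is always a non-decreasing function of $\|y\|$. Hence it reveals nothing about $U_1,U_2$, and the primal function of the embedded problem is $g(U_1^\top x)$. The embedding preserves the constants in our assumptions and the duality gap at the origin.

\subsection*{Optimality of the leading term}

The next theorem adapts the bilinear chain of \cite{OX,ZHZ} to uniformly convex $h$.

\begin{teo}\label{th:lower}
Let $q\in[2,\infty]$, $\mu\leqslant L$ and $\sqrt{\kappa_x\kappa_y}\geqslant8$. Every deterministic method needs at least $\sqrt{\kappa_x\kappa_y}/8$ queries to find $x$ with $g(x)-\inf g\leqslant\eps$ on some problem satisfying Assumptions~\ref{a:smooth}--\ref{a:UC}. This problem can be chosen $\mu$-strongly convex in $x$, with bilinear coupling, and with $g(0)-d(0)\leqslant2\sqrt{\kappa_x\kappa_y}\,\eps$.
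\end{teo}

\begin{proof}
Let $\rho=R(\eps)$, so that $\sqrt{\kappa_x\kappa_y}=L\rho/\sqrt{\mu\eps}$. Put $m=\lfloor\sqrt{\kappa_x\kappa_y}/8\rfloor$ and $a=\sqrt{\eps/(\mu m)}$. For $x,y\in\R^m$, with the convention $x_0=a$, define
\[
F(x,y)=\frac\mu2\|x\|^2+\frac L2\sum_{i=1}^my_i(x_{i-1}-x_i).
\]
For $q<\infty$ take $\Y=\R^m$ and $h(y)=\frac\eps4(2\|y\|/\rho)^q=\frac{2^{q-2}\sigma_q}{q}\|y\|^q$. This function is uniformly convex with constant $\sigma_q$ \cite[Lemma~4]{Nes}. For $q=\infty$ let $\Y$ be the ball $\|y\|\leqslant\rho/2$, with $h=0$ on it. All assumptions hold, and $F$ is a zero-chain for the ordering $y_1,x_1,\dots,y_m,x_m$.

We have $\inf g\leqslant g(a,\dots,a)=\eps/2$. If $x_m=0$, the differences $x_{i-1}-x_i$ sum to $a$, so their vector has norm at least $a/\sqrt m$. Taking $y$ of norm $\rho/2$ in its direction, we get
\[
g(x)\geqslant\frac{L\rho a}{4\sqrt m}-\frac\eps4=\frac{\sqrt{\kappa_x\kappa_y}}{4m}\,\eps-\frac\eps4\geqslant\frac{7\eps}{4}>\inf g+\eps .
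\]
Hence at least $2m\geqslant\sqrt{\kappa_x\kappa_y}/8$ queries are needed. In the embedding we may keep the known term $\frac\mu2\|x\|^2$ on the whole space. This preserves strong convexity, does not decrease $g$, and does not change $\inf g$.

Finally, $d(0)=0$. With $\theta=2\|y\|/\rho$ we have $F(0,y)\leqslant L\rho a\theta/4\leqslant4\sqrt m\,\eps\theta$, and $h(y)\geqslant\eps\theta^2/4$ for $\theta>1$. So $g(0)\leqslant16m\eps$.
\end{proof}

By Theorems~\ref{th:main} and~\ref{th:lower}, the deterministic complexity is $\sqrt{\kappa_x\kappa_y}$ up to logarithmic factors whenever $\kappa_y\geqslant\kappa_x^3$. This holds both for the PL class and for its strongly convex bilinear subclass.

\subsection*{The PL condition for the max-function is not sufficient}

Let $q=2$. Under Assumption~\ref{a:PL} the function $g$ is itself $\mu$-PL, because
\[
\|\nabla g(x)\|^2=G(x,y^*(x))^2\geqslant2\mu\big(g(x)-d(y^*(x))\big)\geqslant2\mu\big(g(x)-\inf g\big).
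\]
We now show that this consequence alone does not permit acceleration. The construction combines a PL chain in the spirit of \cite{YFL} with the dual chains of \cite{LTZJ,ZYGKH}.

\begin{teo}\label{th:sep}
Let $q=2$, $L\geqslant1080\mu$ and $L\geqslant10\sigma_2$. Replace Assumption~\ref{a:PL} by the requirement that $g$ is $\mu$-PL. Then every deterministic method needs $\Omega(\kappa_x\sqrt{\kappa_y})$ queries, on some problem with finite gap $\Delta_0=g(0)-d(0)$, to find $x$ with $g(x)-\inf g\leqslant\Delta_0/5$.
\end{teo}

\begin{proof}
Put $T=\lfloor L/(1080\mu)\rfloor$ and $N=\lfloor\sqrt{L/(10\sigma_2)}\rfloor$.

\emph{Step 1: a PL chain.} Let $v(t)=2-4t|t|$ for $t\leqslant\frac12$ and $v(t)=4(t-1)^2$ for $t\geqslant\frac12$. Then $v\geqslant0$, $v'$ is $8$-Lipschitz, and $v'(0)=0$. For $x\in\R^T$, with $x_0=1$, define
\[
f(x)=\sum_{i=1}^T\Big[\tfrac12(x_{i-1}-x_i)^2+v(x_i)\Big].
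\]
The minimum of $f$ is $0$, attained at $\mathbf 1=(1,\dots,1)$. Since $\nabla f$ is $12$-Lipschitz, $f(x)\leqslant6\|x-\mathbf 1\|^2$. We can write $\nabla f(x)=(Q+8I)(x-\mathbf 1)+\zeta$, where $Q\succeq0$ and $\zeta_i=v'(x_i)-8(x_i-1)\in[0,8]$. Hence
\begin{equation}\label{eq:EB}
\|x-\mathbf 1\|\leqslant\frac{\|\nabla f(x)\|+\|\zeta\|}{8}.
\end{equation}

If $\zeta\neq0$, the set $\mathcal I=\{i:x_i<\frac12\}$ is nonempty. Let $b=\max_{i\in\mathcal I}|x_i|$. All coordinates are at least $-b$, so for $i\in\mathcal I$
\[
\partial_if(x)\leqslant-x_{i-1}+b-6|x_i| .
\]
The right-hand side is at most $-4b$ at an index that attains $b$, and at most $b-\frac12$ at the least index of $\mathcal I$. Thus $\|\nabla f(x)\|\geqslant\frac25$, and so $\|\zeta\|\leqslant8\sqrt T\leqslant20\sqrt T\|\nabla f(x)\|$.

In all cases \eqref{eq:EB} gives $\|x-\mathbf 1\|\leqslant3\sqrt T\|\nabla f(x)\|$. Therefore $f\leqslant54T\|\nabla f\|^2$, that is, $f$ is $\frac{1}{108T}$-PL.

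\emph{Step 2: a dual chain.} Let $\Lambda$ be the Laplacian of the path with $N$ vertices, let $Z=\Lambda+N^{-2}I$, and let $s=Z^{-1}e_1$. Since $Z$ is a nonsingular M-matrix, $s\geqslant0$. Summing all equations of $Zs=e_1$, and then only those with index greater than $j$, we obtain
\[
\sum_{i=1}^Ns_i=N^2,\qquad s_j-s_{j+1}=N^{-2}\sum_{i>j}s_i .
\]
So $s$ is non-increasing with mean $N$, and $s_j-s_{j+1}\leqslant(N-j)/N$. It follows that $s_1-s_N\leqslant N/2\leqslant s_N$. In particular $\alpha:=s_1/s_N-1\in[0,1]$. By the symmetry of the path, for all real $t,t'$,
\begin{equation}\label{eq:link}
\max_{\xi\in\R^N}\Big\{\frac{t\xi_1-t'\xi_N}{\sqrt{s_N}}-\frac12\xi^\top Z\xi\Big\}=\frac12(t-t')^2+\frac\alpha2(t^2+t'^2).
\end{equation}

\emph{Step 3: the problem.} For $y=(y^1,\dots,y^T)$ with $y^i\in\R^N$, set
\begin{gather*}
F(x,y)=\frac{L}{10}\sum_{i=1}^T\left[\frac{x_{i-1}y^i_1-x_iy^i_N}{\sqrt{s_N}}-\frac12(y^i)^\top\Lambda y^i-\frac\alpha2(x_{i-1}^2+x_i^2)+v(x_i)\right],\\
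h(y)=\frac{L}{20N^2}\|y\|^2 .
\end{gather*}
Before the factor $L/10$, the $xx$-, $xy$- and $yy$-smoothness constants are at most $10$, $2\sqrt2$ and $4$. So Assumption~\ref{a:smooth} holds. The function $h$ is $\sigma_2$-strongly convex. By \eqref{eq:link}, $g=\frac{L}{10}f$, and this function is $\mu$-PL by the choice of $T$.

We have $f(0)=2T+\frac12$. Since $v(t)-t^2\geqslant-\frac43$ for all $t$, also $d(0)\geqslant-\frac{L}{10}(\frac43T+\frac12)$. Hence $\Delta_0<\frac{L}{10}\cdot5T$.

The function $F$ is a zero-chain for the ordering $y^1_1,\dots,y^1_N,x_1,y^2_1,\dots,y^2_N,x_2,\dots$ After at most $NT/2$ queries, at least half of the coordinates $x_i$ of the output are zero. As $v(0)=2$, the error is then at least $\frac{L}{10}T>\Delta_0/5$. Finally, $NT/2=\Omega(\kappa_x\sqrt{\kappa_y})$.
\end{proof}

\section{Conclusions}

We showed that composite saddle point problems that are PL in the primal variable and uniformly concave, or concave, in the dual variable can be solved with $\tO(\sqrt{\kappa_x\kappa_y}+\kappa_x^2)$ gradient evaluations. For $\kappa_y\geqslant\kappa_x^3$ this matches the lower bound for strongly convex bilinear problems up to logarithms. Thus, although the PL condition rules out acceleration in minimization, it costs only an additive term and logarithmic factors in saddle point problems. The gain disappears if the condition is imposed only on the max-function.

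Two questions are not settled here. Our bound improves on $\kappa_x\sqrt{\kappa_y}$ only when $\kappa_y$ exceeds $\kappa_x^2$, and we do not determine the complexity for general concave couplings when $\kappa_y<\kappa_x^3$. We also assumed a Lipschitz gradient, whereas \cite{Alk} allows H\"older-continuous derivatives. Inequality \eqref{eq:avgphi} uses only concavity and quadratic growth, so it may be useful in that case too.

\begin{thebibliography}{99}\small

\bibitem{Alk} M.~Alkousa, A.~Gasnikov, P.~Dvurechensky, A.~Sadiev, L.~Razouk. An approach for non-convex uniformly concave structured saddle point problem. \emph{Computer Research and Modeling}, 2022.

\bibitem{BEN} A.~Ben-Tal, L.~El Ghaoui, A.~Nemirovski. \emph{Robust Optimization}. Princeton University Press, 2009.

\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

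\bibitem{CYL} L.~Chen, B.~Yao, L.~Luo. Faster stochastic algorithms for minimax optimization under Polyak--\L{}ojasiewicz conditions. \emph{NeurIPS}, 2022. arXiv:2307.15868.

\bibitem{DGN} O.~Devolder, F.~Glineur, Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.

\bibitem{DIL} D.~Drusvyatskiy, A.~Ioffe, A.~Lewis. Curves of descent. \emph{SIAM Journal on Control and Optimization}, 53, 2015.

\bibitem{GN} A.~Gasnikov, Yu.~Nesterov. Universal method for stochastic composite optimization problems. \emph{Computational Mathematics and Mathematical Physics}, 58, 2018.

\bibitem{KNS} H.~Karimi, J.~Nutini, M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem{KG} D.~Kovalev, A.~Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.

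\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Mathematical Programming}, 159, 2016.

\bibitem{LTZJ} H.~Li, Y.~Tian, J.~Zhang, A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.

\bibitem{LJJ} T.~Lin, C.~Jin, M.~Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.

\bibitem{LZB} C.~Liu, L.~Zhu, M.~Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Applied and Computational Harmonic Analysis}, 59, 2022.

\bibitem{ND} H.~Namkoong, J.~Duchi. Stochastic gradient methods for distributionally robust optimization with $f$-divergences. \emph{NeurIPS}, 2016.

\bibitem{Nes} Yu.~Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. \emph{Mathematical Programming}, 112, 2008.

\bibitem{OX} Y.~Ouyang, Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.

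\bibitem{PL} S.~Pan, J.~Li. Lower bounds for nonconvex--P\L{} minimax optimization. arXiv:2608.26799.

\bibitem{Pod} I.~Podlipnova, I.~Dorofeev, Y.~Dorn, N.~T.~Nguyen, I.~Fomin, A.~Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

\bibitem{Polyak} B.~Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3, 1963.

\bibitem{TJNO} K.~Thekumparampil, P.~Jain, P.~Netrapalli, S.~Oh. Efficient algorithms for smooth minimax optimization. \emph{NeurIPS}, 2019.

\bibitem{WAL} J.-K.~Wang, J.~Abernethy, K.~Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. \emph{Mathematical Programming}, 205, 2024.

\bibitem{YKH} J.~Yang, N.~Kiyavash, N.~He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2020.

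\bibitem{YFL} P.~Yue, C.~Fang, Z.~Lin. On the lower bound of minimizing Polyak--\L{}ojasiewicz functions. \emph{COLT}, 2023.

\bibitem{ZHZ} J.~Zhang, M.~Hong, S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Mathematical Programming}, 194, 2022.

\bibitem{ZYGKH} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, N.~He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.

\end{thebibliography}
\end{document}
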